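\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title[Universality of the whole spectrum with external source]{Universality of the whole spectrum for Gaussian random matrices with a regular external source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random matrices, external source, total variation, transport maps, large $n$ limit}

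\begin{abstract}
We study Hermitian random matrices with Gaussian potential and an external source having any number of distinct eigenvalues. We assume that the source has a regular limit, which excludes cusps and outliers. We couple the matrix with independent GUE matrices, one for each band of the spectrum. With probability $1-O(1/n)$, all $n$ eigenvalues are the images of the GUE eigenvalues under analytic maps that are deterministic up to a correction of order $1/n$. We also find the joint density at typical configurations with relative error $O(1/n)$. For the source with eigenvalues $-a,0,a$ and $a^2>3$, the density is that of an explicit log-gas up to an exponentially small error. The sine and Airy limits follow.
\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

Let $A=\operatorname{diag}(a_1,\dots,a_n)$ be real, and let $M$ be an $n\times n$ Hermitian matrix whose law is proportional to
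\begin{equation}\label{ens}
e^{-n\Tr(M^2/2-AM)}\,dM .
\end{equation}
Thus $M=A+H$, where $H$ is a GUE matrix. GUE matrices of all sizes are normalized so that their spectrum follows the semicircle law $\sigma$ on $[-2,2]$.

Bleher and Kuijlaars \cite{BK2} found the sine and Airy limits for a source with two eigenvalues. Xu, Fan and Chen \cite{XFC} did so for the eigenvalues $-a,0,a$ with $a^2>3$. The local limits are known for general sources \cite{Sh1,Sh2,CP,CNV}, and also for non-Gaussian noise \cite{LSSY,EKS}. These limit theorems describe boundedly many neighbouring eigenvalues at a time. Here we determine the joint law of all $n$ eigenvalues, in total variation.

Put $\nu=\frac1n\sum_i\delta_{a_i}$ and
\begin{equation}\label{XD}
X(z)=z+\int\frac{d\nu(a)}{z-a},\qquad
D=\Big\{z\in\C:\int\frac{d\nu(a)}{|z-a|^2}>1\Big\}.
\end{equation}
We suppress the dependence on $n$. A superscript $\infty$ marks an object built from the limit measure $\nu^\infty$. Our standing assumption is the following.

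\medskip
\noindent\textbf{(R)} \emph{The measures $\nu$ converge weakly to $\nu^\infty$, all $a_i$ lie in a fixed compact set $\mathcal K\subset D^\infty\cap\R$, and $(X^\infty)''\neq0$ at the real points of $\partial D^\infty$.}
\medskip

If the $a_i$ take finitely many fixed values with positive limiting frequencies, (R) only excludes cusps of the limiting density. In \cite{XFC} one has $\nu^\infty=t\delta_0+\frac{1-t}2(\delta_a+\delta_{-a})$ with $0<t<1$. The integral defining $D^\infty$ equals $3/a^2$ at $z=\pm a/\sqrt3$, and it is strictly convex on the real line away from the atoms. So (R) holds for $a^2>3$, with one atom in each component of $D^\infty$.

Let $\rho$ be the density of the free convolution $\nu\boxplus\sigma$, and let $\omega(x)=x-\int\frac{\rho(y)\,dy}{x-y}$, with boundary values taken from above. Under (R) and for large $n$, the set $D$ consists of Jordan domains $D_1,\dots,D_q$, numbered from left to right, and $\rho$ is supported on the intervals $I_j=X(\partial D_j)$. Let $n_j$ be the number of $a_i$ in $D_j$, and let $b_j$ be their mean. We cut the increasing list of eigenvalues of $M$ into consecutive blocks $(\lambda_{j,k})_{1\le k\le n_j}$.

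Two maps are attached to each band.
\begin{itemize}
\item $T_j:[-2,2]\to I_j$ is the increasing map that carries $n_j\sigma$ to $n\rho(x)\,dx$ on $I_j$.
\item $S_j:I_j\to[-2,2]$ is $S_j(x)=2\re\varphi_j(\omega(x))$, where $\varphi_j$ maps $D_j$ conformally onto the unit disc with $\varphi_j(b_j)=0$ and $\varphi_j'(b_j)>0$.
\end{itemize}
Both extend conformally to neighbourhoods of their intervals. Let $\cE_r=\{w+w^{-1}:1\le|w|<r\}$. We fix $r>1$ close enough to $1$, and $\delta>0$ with $[-2-\delta,2+\delta]\subset\cE_r$. Throughout, $n$ is large and the constants $c,C>0$ do not depend on $n$.

\begin{theorem}\label{thm1}
Assume {\rm(R)}. One can couple $M$ with independent GUE matrices of sizes $n_1,\dots,n_q$, with increasing eigenvalues $s_{j,k}$, so that with probability at least $1-C/n$
\begin{equation}\label{coupling}
\lambda_{j,k}=T_j\Big(s_{j,k}+\frac{h_j(s_{j,k})}{n_j}\Big)\qquad\text{for all $j$ and $k$}.
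\end{equation}
The random functions $h_j$ are determined by the GUE spectra, are holomorphic in $\cE_r$, and satisfy $\mathbb P(\sup_{\cE_r}|h_j|>t)\le Ce^{-ct^2}$ for all $t>0$.
\end{theorem}

In particular, on this event every gap within a block, including the smallest and the largest, equals $T_j(s_{j,k+1})-T_j(s_{j,k})$ up to a factor $1+O(n^{-1}\sup|h_j|)$.

Theorem \ref{thm1} comes from a formula for the joint density. Let $\cX$ be the set of arrays $s=(s_{j,k})$ in $[-2-\delta,2+\delta]$ that increase in $k$. On $\cX$, let $p_n$ be the density of $(T_j^{-1}(\lambda_{j,k}))$, and let $p_n^0$ be the density of the eigenvalues of the $q$ independent GUE matrices. Define polynomials $e_m$, $m\ge1$, by $e_m(2\cos\theta)=2m^{-1/2}\cos m\theta$, and set
\[
\xi_j=\sum_k\delta_{s_{j,k}}-n_j\sigma,\qquad
\xi_{j,m}=\int e_m\,d\xi_j,\qquad
\|\xi\|=\sum_j\sup_f\Big|\int f\,d\xi_j\Big|,
\]
where $f$ runs over the holomorphic functions on $\cE_r$ with $|f|\le1$. Put
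\begin{align*}
\Lambda_{jj}(s,t)&=\log\frac{T_j(s)-T_j(t)}{s-t}+\log\frac{S_j(T_j(s))-S_j(T_j(t))}{s-t},\\
\Lambda_{ij}(s,t)&=\log|T_i(s)-T_j(t)|\qquad(i\ne j).
\end{align*}
Let $\Lambda_{im,jm'}$ be the coefficient of $e_m(s)e_{m'}(t)$ in the Chebyshev expansion of $\Lambda_{ij}$. These numbers form a symmetric trace class matrix $\Lambda$, and $\langle\xi,\Lambda\xi\rangle=\sum_{i,j}\iint\Lambda_{ij}\,d\xi_i\,d\xi_j$.

\begin{theorem}\label{thm2}
Assume {\rm(R)}. Then $1-\Lambda\ge c$, and for all $s\in\cX$ with $\|\xi\|\le c\log n$,
\begin{equation}\label{density}
\frac{p_n(s)}{p^0_n(s)}=\det(1-\Lambda)^{1/2}\,e^{\frac12\langle\xi,\Lambda\xi\rangle}\Big(1+O\Big(\frac{e^{C\|\xi\|}}n\Big)\Big).
\end{equation}
Under both laws, the event $\{s\in\cX,\ \|\xi\|\le t\}$ has probability at least $1-Ce^{-ct^2}$ for $0\le t\le\sqrt n$. Hence the two laws are mutually contiguous.

Suppose in addition that each $D_j$ contains only one distinct eigenvalue of $A$, as in \cite{XFC}. Then there is a constant $Z_n$ such that
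\[
p_n/p_n^0=Z_n^{-1}e^{\frac12\langle\xi,\Lambda\xi\rangle}\big(1+O(e^{-cn})\big)\qquad\text{for $s\in\cX$ with $\|\xi\|\le cn$}.
\]
\end{theorem}

On any small part of the spectrum the random correction in \eqref{coupling} can be dropped.

\begin{theorem}\label{thm3}
Assume {\rm(R)}. Let $\Omega_n\subset\R$ be Borel sets whose Lebesgue measure tends to $0$, and let $s_{j,k}$ be the GUE eigenvalues. Then the total variation distance between the laws of
\[
\{\lambda_{j,k}\}\cap\Omega_n\qquad\text{and}\qquad\{T_j(s_{j,k}):|s_{j,k}|\le2+\delta\}\cap\Omega_n
\]
tends to $0$. In particular, for $x_0$ interior to $I_j^\infty$, the eigenvalues rescaled as $n\rho(x_0)(\lambda-x_0)$ converge in law to the sine process. Rescaled as $\pm n_j^{2/3}(\lambda-T_j(\pm2))/T_j'(\pm2)$, they converge in law to the Airy process.
\end{theorem}

For $\beta$-ensembles, whose density is explicit, the comparison with a Gaussian ensemble by a change of variables is due to M.~Shcherbina \cite{MSh}. Approximate transport maps of the form \eqref{coupling} are due to Bekerman, Figalli and Guionnet \cite{BFG}, and to Bekerman \cite{Be} for several bands. Sections \ref{second} and \ref{third} use these ideas. The closest result known to us is that of Figalli and Guionnet \cite{FG}. They construct such maps, with error $n^{-1+\eps}$, for models with a sufficiently weak interaction that may involve deterministic matrices. Their potentials are more general than ours, but the coupling must be small and each matrix has one band.

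For a source that is not small, the obstacle is the Harish-Chandra--Itzykson--Zuber (HCIZ) determinant in the density. The general asymptotics of \cite{GZ} give it only up to a factor $e^{o(n^2)}$. Our main step, Proposition \ref{prop1}, replaces it by Vandermonde determinants in the variables $S_j(x)$, with relative error $O(1/n)$. For an equispaced source such a formula is exact, and it is the starting point of Claeys and Wang \cite{CW}. We do not treat cusps, outliers or non-Gaussian potentials.

\section{Integral Representations}

Let $\cV$ be the $n$-dimensional space spanned by the functions $x^le^{nax}$, where $a$ is an eigenvalue of $A$ and $l\ge0$ is less than its multiplicity. Write $\Delta$ for the Vandermonde determinant. By the HCIZ formula (see \cite{BK1}), the eigenvalues of $M$ have density proportional to
\begin{equation}\label{jpdf}
\big|\Delta(x)\det(F_i(x_k))_{i,k=1}^n\big|\;e^{-\frac n2\sum_kx_k^2},
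\end{equation}
where $F_1,\dots,F_n$ is any basis of $\cV$.

Put $\phi_x(z)=\frac12z^2-xz+\int\log(z-a)\,d\nu(a)$. Then $\phi_x'=X-x$, and $e^{n\phi_x}$ is entire. Let $\gamma$ encircle the $a_i$ counterclockwise, and let $\ell$ be an upward vertical line to the right of $\gamma$. Define
\begin{equation}\label{K}
K(x,y)=\frac n{(2\pi i)^2}\int_\ell dw\oint_\gamma dz\,\frac{e^{n\phi_y(w)-n\phi_x(z)}}{w-z}.
\end{equation}
Up to conjugation this is the correlation kernel \cite{BH,J2}. We need only two of its properties. First, $K(\cdot,y)\in\cV$, by the residue theorem. Second, $\partial_w+\partial_z$ annihilates $(w-z)^{-1}$, so integration by parts gives the Christoffel--Darboux formula (compare \cite{BK1})
\begin{equation}\label{CD}
(y-x)K(x,y)=\frac n{(2\pi i)^2}\int_\ell dw\oint_\gamma dz\,Q(z,w)\,e^{n\phi_y(w)-n\phi_x(z)},
\end{equation}
where
\begin{equation}\label{Q}
Q(z,w)=\frac{X(w)-X(z)}{w-z}=1-\frac1n\sum_i\frac1{(z-a_i)(w-a_i)}.
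\end{equation}
The integrand of \eqref{CD} is entire in $w$, so the two contours may now cross.

\section{Spectral Curve and Conformal Maps}

We use the following results of Biane \cite{Bi}. The map $X$ sends $\C_+\setminus\overline D$ conformally onto $\C_+$. Its inverse is $\omega$, which extends to a homeomorphism of the closures. On $\R$, we have $\im\omega=\pi\rho$, and $\re\omega$ is strictly increasing. Note also that
\begin{equation}\label{ImX}
\im X(z)=\im z\,\Big(1-\int\frac{d\nu(a)}{|z-a|^2}\Big).
\end{equation}

\begin{lemma}\label{geom}
The set $D$ is a union of $q$ analytic Jordan domains $D_j$ with disjoint closures, which converge to the components of $D^\infty$. We have $n\int_{I_j}\rho=n_j\ge cn$. The maps $T_j$ and $S_j$ extend conformally to fixed neighbourhoods of $[-2,2]$ and $I_j^\infty$, where they converge uniformly to $T_j^\infty$ and $S_j^\infty$.
\end{lemma}

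\begin{proof}
The function $\int|z-a|^{-2}d\nu^\infty$ is strictly decreasing in $|\im z|$ and real analytic off $\mathcal K$. On $\R\setminus\mathcal K$ it equals $1-(X^\infty)'$. By (R), its gradient does not vanish on $\partial D^\infty$. This gives the description of $D^\infty$. The corresponding functions for $\nu$ converge in $C^1$ on compact sets disjoint from $\mathcal K$. By lower semicontinuity they exceed $1$ on any compact subset of $D^\infty$ for large $n$. This gives the description of $D$. Integration by parts yields
\[
\int_{I_j}\rho=\frac1{2\pi i}\oint_{\partial D_j}X\,dz=\frac{n_j}n,
\]
and the limit of this quantity is positive.

At a nonreal point $z\in\partial D_j$,
\begin{equation}\label{ReX}
\re X'(z)=\int\frac{2(\im z)^2}{|z-a|^4}\,d\nu(a)>0 .
\end{equation}
At the two real points of $\partial D_j$, $X'$ has simple zeros. So $X$ is a double cover of a fixed neighbourhood $N_j$ of $I_j^\infty$ by a neighbourhood of $\partial D_j$, branched over the endpoints of $I_j$. These covers converge, by Rouch\'e's theorem.

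The square of the difference of the two preimages is holomorphic in $N_j$. It equals $-4\pi^2\rho^2$ on $I_j$ and has simple zeros at the endpoints. Hence the $2/3$ power of the mass of $\rho$, measured from an endpoint, is a conformal coordinate there. The same is true of $\sigma$, and the claims on $T_j$ follow.

The exchange of sheets followed by complex conjugation is the Schwarz reflection in $\partial D_j$. So $\varphi_j$ extends to a fixed neighbourhood of $\overline{D_j^\infty}$, and it converges there by Carath\'eodory's theorem. The function $Y_j=\varphi_j+1/\varphi_j$ is invariant under the exchange of sheets, because this holds on $\partial D_j$. Thus $Y_j=S_j\circ X$ with $S_j$ holomorphic. Since $Y_j$ and $X$ have the same simple critical points on $\partial D_j$, we get $S_j'>0$ on $I_j$.
\end{proof}

We take the $N_j$ to be disjoint thin ellipses, symmetric about $\R$. For $x\in N_j\setminus I_j$, let $\eta(x)$ be the preimage of $x$ that lies in $D_j$. By \eqref{ImX}, $\eta(x\pm i0)=\re\omega(x)\mp i\pi\rho(x)$ on $I_j$. Define
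\[
E(x)=e^{-n\phi_x(\eta(x))},\qquad
G_j(u)=\exp\Big(n\int_{I_j}\log(u-S_j(y))\,\rho(y)\,dy\Big),\qquad
W_j=\frac E{G_j\circ S_j}.
\]
The function $G_j$ is holomorphic and zero-free off $[-2,2]$, and $G_j(u)\sim u^{n_j}$ at infinity. We have $E'/E=n\eta$. The logarithmic derivative of $G_j\circ S_j$ has the same jump $-2\pi in\rho$ across $I_j$, and both are bounded near $I_j$. So $W_j$ extends to a zero-free holomorphic function on $N_j$.

Let $\cW$ be the $n$-dimensional space of functions on $\bigcup_jN_j$ that have, on each $N_j$, the form
\[
f=W_j\sqrt{S_j'}\;P_j(S_j),\qquad P_j\text{ a polynomial of degree less than }n_j.
\]
The function $\sqrt{Y_j'}=\sqrt{\varphi_j'(\varphi_j^2-1)}/\varphi_j$ is single valued in $D_j$, with a simple pole at $b_j$. So $\sqrt{\eta'}=\sqrt{S_j'}/\sqrt{Y_j'(\eta)}$ is single valued in $N_j\setminus I_j$, and for $f\in\cW$,
\begin{equation}\label{half}
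\frac fE=\sqrt{\eta'}\;\hat f(\eta),\qquad\text{where }\hat f=\sqrt{Y_j'}\,\frac{P_j(Y_j)}{G_j(Y_j)}\text{ is holomorphic in }D_j.
\end{equation}
Indeed, the zero of $P_j/G_j$ at infinity cancels the pole at $b_j$.

We next evaluate the single integrals that make up \eqref{CD}, away from the bands. As in \cite{Sh1,CNV}, the contours follow $\partial D$ and vertical lines.

\begin{lemma}\label{saddle}
If $N_j$ is thin enough, there is a real polynomial $\tau_j$ with the following property. Let $b(z)=1$ or $b(z)=(z-a_i)^{-1}$. Then
\begin{align}
\oint_\gamma b\,e^{-n\phi_x}dz&=\pm\sqrt{\frac{2\pi}n}\,\sqrt{\eta'(x)}\,E(x)\big(b(\eta(x))+O(n^{-1})\big),\label{sad1}\\
\int_{\tau_j(x)}^{+i\infty}b\,e^{n\phi_x}dw&=\pm i\sqrt{\frac{2\pi}n}\,\frac{\sqrt{\eta'(x)}}{E(x)}\big(b(\eta(x))+O(n^{-1})\big)\qquad(\im x\le0),\label{sad2}
\end{align}
uniformly in $b$ and for $x$ in compact subsets of $N_j\setminus I_j^\infty$. For $\im x\ge0$, formula \eqref{sad2} holds, with the same sign, for the integral from $\tau_j(x)$ to $-i\infty$. The signs do not depend on $x$ or $b$.
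\end{lemma}

\begin{proof}
\emph{Reduction to the limit.} Off $\mathcal K$, the functions $\re\phi_x$ and $\phi_x'$ converge locally uniformly. Only the contour in \eqref{sad2} comes near $\mathcal K$. There we use that $w_n\to w$ and $x_n\to x$ imply
\[
\limsup\frac1n\log\big|b(w_n)e^{n\phi_{x_n}(w_n)}\big|\le\re\phi^\infty_x(w),
\]
uniformly in $b$. This holds because $\log|\cdot|$ is upper semicontinuous and $\nu-\frac1n\delta_{a_i}\to\nu^\infty$. At $\pm i\infty$ the integrand has Gaussian decay.

It therefore suffices to find, for each $x$, a contour that crosses the simple saddle $\eta^\infty(x)$ from one valley to the other, and on which the real part of the limiting exponent is maximal only at that saddle. The saddle point method then gives \eqref{sad1} and \eqref{sad2} locally uniformly in $x$. In the rest of the proof all objects belong to $\nu^\infty$, and we omit the superscript.

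\emph{Contours for $x\in I_j$.} Put $u(x)=\re\omega(x)$ and $H_x=\re\phi_x-\re\phi_x(\omega(x))$.

(a) $H_x>0$ on $\partial D$, except at $\omega(x)$ and $\overline{\omega(x)}$. This follows from $\frac d{dy}H_x(\omega(y))=(y-x)u'(y)$, valid for real $y$ other than band endpoints.

(b) $H_x<0$ on $u(x)+i\R$, with the same exceptions. This follows from $\partial_vH_x(u+iv)=-\im X(u+iv)$ and \eqref{ImX}.

(c) Write $I_j=[x^-,x^+]$. On $\R$, the function $X$ has a strict local minimum $x^+$ at $u(x^+)$. So for $x\in I_j$, $H_x$ is strictly increasing on a fixed real neighbourhood of $u(x^+)$. Likewise it is strictly decreasing near $u(x^-)$. Choose a real polynomial $\tau_j$ very close to $u$ on $I_j$, with $\tau_j<u$ on a fixed short interval ending at $x^+$, and $\tau_j>u$ on one starting at $x^-$. Then $H_x<0$ on the real segment from $\tau_j(x)$ to $u(x)$, except at the point $u(x)$ when $x=x^\pm$. On the two short intervals this follows from (b) and monotonicity. On the rest of $I_j$ it follows from (b) and upper semicontinuity.

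Now fix $x_*\in I_j$. In \eqref{sad1} use the contour $\partial D$. In \eqref{sad2} use the segment from (c) followed by a vertical half-line. Outside small discs about $\omega(x_*)$ and $\overline{\omega(x_*)}$, the inequalities (a)--(c) hold with a margin. They persist for complex $x$ near $x_*$, and they also cover the short segment from $\tau_j(x)$ to $\tau_j(x_*)$. It remains to adjust the contours inside the discs.

\emph{Interior points.} By \eqref{ReX}, both saddles are simple and our contours cross them from valley to valley. For $x$ near $x_*$ we move the contours through the perturbed saddles. If $\im x<0$, the upper saddle is $\eta(x)$, and it is the only one on the contour to $+i\infty$. The case $\im x>0$ is symmetric. The contour in \eqref{sad1} also meets the other saddle $\tilde\eta(x)$. The function $\phi_x(\tilde\eta)-\phi_x(\eta)$ has $x$-derivative $\eta-\tilde\eta$, so its real part is $2\pi\rho(\re x)|\im x|+O(|\im x|^2)>0$. Hence $\eta(x)$ dominates.

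\emph{Endpoints.} By reflection it suffices to take $x_*=x^+$. By \cite{CFU} there is a local conformal coordinate $t$, holomorphic in $x$, and real and increasing for real arguments, in which
\[
\phi_x=g_\zeta(t)+\text{const}(x),\qquad g_\zeta(t)=t^3/3-\zeta t .
\]
Here $\zeta=\zeta(x)$ is conformal, $\zeta(x^+)=0$ and $\zeta'(x^+)>0$. The band corresponds to $\zeta\le0$, and $\eta(x)$ corresponds to $t=-\sqrt\zeta$, with the principal root.

At $x=x^+$, both $\partial D$ and the vertical line are tangent to the imaginary $t$-axis. By (a), $\partial D$ runs in the sectors $\pi/2<\pm\arg t<5\pi/6$. By (b), the vertical half-lines run in the sectors $\pi/6<\pm\arg t<\pi/2$. The segment from (c) lies on the negative axis.

Fix a small $\varrho>0$, and let $|\arg\zeta|<\pi$ and $0<|\zeta|^{1/2}\le\varrho/4$. Let $\Sigma(\zeta)$ be the segment $\sqrt\zeta+i[-\varrho,\varrho]$, continued at both ends along $|t-\sqrt\zeta|=\varrho$ to the points $\sqrt\zeta+\varrho e^{\pm i\pi/3}$. On the segment,
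\[
\re\big(g_\zeta(\sqrt\zeta+iv)-g_\zeta(\sqrt\zeta)\big)=-v^2\re\sqrt\zeta .
\]
On the arcs, at angle $\theta\le\pi/6$ from the vertical, this difference is at most
\[
-\varrho^2\re\sqrt\zeta+2\varrho^2|\zeta|^{1/2}\theta-\tfrac13\varrho^3\sin3\theta<0 .
\]
So $\re g_\zeta$ is maximal on $\Sigma(\zeta)$ only at $\sqrt\zeta$.

For \eqref{sad1} use the path $-\Sigma(\zeta)$. For the integral to $\pm i\infty$, where $\pm\im\zeta\le0$, use $e^{\pm2\pi i/3}\Sigma(e^{\pm2\pi i/3}\zeta)$. For small $\zeta$ these paths end in the required sectors, where they can be joined to the outer contours, and all of them have their extremum at $-\sqrt\zeta$. For $\zeta>0$ the last two paths both cross this saddle from left to right, so they give the same sign in \eqref{sad2}.

Finitely many neighbourhoods of points $x_*$ cover $I_j$, and we take $N_j$ inside their union. The signs are constant by continuity.
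\end{proof}

From now on, $r$ is so close to $1$ that $T_j$ maps the closure of $\cE_{r^5}$ conformally into a fixed compact subset of $N_j$, and the $\Lambda_{ij}$ are holomorphic and uniformly bounded on $\cE_{r^5}^2$. In particular
\begin{equation}\label{decay}
|\Lambda_{im,jm'}|\le Cr^{-4(m+m')},\qquad|\xi_{j,m}|\le2r^m\|\xi\|,
\end{equation}
and $\Lambda\to\Lambda^\infty$ in trace norm. For $s,\tilde s\in\cX$, Cauchy's estimate gives
\begin{equation}\label{lip}
\|\xi-\tilde\xi\|\le C\sum_{j,k}|s_{j,k}-\tilde s_{j,k}|.
\end{equation}

\section{Transformations of the Eigenvalue Density}

\subsection{First Transformation}
We replace the space $\cV$ by $\cW$.

\begin{proposition}\label{prop1}
There is a constant $c_n\neq0$ such that, for $s\in\cX$ with $\|\xi\|\le c\log n$ and $x_{j,k}=T_j(s_{j,k})$,
\begin{equation}\label{hciz}
\det\big(F_i(x_{j,k})\big)=c_n\prod_{j=1}^q\Big[\Delta\big(S_j(x_{j,\cdot})\big)\prod_kW_j(x_{j,k})\sqrt{S_j'(x_{j,k})}\Big]\Big(1+O\Big(\frac{e^{C\|\xi\|}}n\Big)\Big).
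\end{equation}
If each $D_j$ contains only one distinct eigenvalue of $A$, then \eqref{hciz} holds for $\|\xi\|\le cn$, with the last factor replaced by $1+O(e^{-cn})$.
\end{proposition}

\begin{proof}
Let $\Gamma_j=T_j(\partial\cE_{r^2})$ and $\Gamma_j'=T_j(\partial\cE_{r^3})$, oriented counterclockwise, and let $\Gamma$ and $\Gamma'$ be their unions over $j$. Let $J_j$ be the real segment inside $\Gamma_j'$. Define a linear map $\Pi:\cW\to\cV$, independent of $s$, by
\[
\Pi f(x)=\sum_j\int_{J_j}K(x,y)f(y)\,dy .
\]

\emph{Step 1: $\Pi f$ is close to $\pm f$.} Let $R_j^\pm(x,y)$ be the right side of \eqref{CD} with the $w$-integral running from $\tau_j(y)$ to $\pm i\infty$. These functions are entire, and $(y-x)K=R_j^+-R_j^-$. In particular they agree on the diagonal. We put $\kappa(x)=-2\pi iR_j^\pm(x,x)$ for $x\in N_j$.

Let $x\in\Gamma$ be nonreal. In the integral over $J_j$, move the term with $R_j^+$ to the lower half of $\Gamma_j'$, and the term with $R_j^-$ to the upper half. Exactly one of all these deformations crosses the pole $y=x$. Hence
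\begin{equation}\label{Pi1}
\Pi f(x)=\kappa(x)f(x)+\oint_{\Gamma'}\frac{R(x,y)}{y-x}f(y)\,dy,
\end{equation}
where $R=R_j^+$ for $y$ in the lower half of $N_j$, and $R=R_j^-$ for $y$ in the upper half. By \eqref{Q} and Lemma \ref{saddle}, for $x\in\Gamma$ and $y\in\Gamma\cup\Gamma'$,
\begin{equation}\label{R}
R(x,y)=\pm\frac1{2\pi i}\frac{E(x)}{E(y)}\Big(\sqrt{\eta'(x)}\sqrt{\eta'(y)}\,\frac{y-x}{\eta(y)-\eta(x)}+O(n^{-1})\Big).
\end{equation}
The sign depends only on the bands near which $x$ and $y$ lie. Taking $y=x$ and using the maximum principle, we get $\kappa=\pm1+O(1/n)$ on and inside each $\Gamma_j$.

The leading term of \eqref{R} contributes nothing to the integral in \eqref{Pi1}. Indeed, by \eqref{half} its contribution from $\Gamma_j'$ is a multiple of
\[
\oint_{\Gamma_j'}\frac{\hat f(\eta(y))\,\eta'(y)}{\eta(y)-\eta(x)}\,dy=\oint_{\eta(\Gamma_j')}\frac{\hat f(z)}{z-\eta(x)}\,dz .
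\]
The point $\eta(x)$ lies between the curve $\eta(\Gamma_j')$ and $\partial D_j$, or in another component of $D$. So this integral vanishes by Cauchy's theorem. We conclude that
\begin{equation}\label{Pi2}
\frac{(\kappa^{-1}\Pi f-f)(x)}{E(x)}=\oint_{\Gamma'}m_1(x,y)\frac{f(y)}{E(y)}\,dy\qquad(x\in\Gamma),
\end{equation}
with a kernel $m_1$ that is independent of $f$ and satisfies $|m_1|\le C/n$.

\emph{Step 2: interpolation.} For $\psi$ holomorphic on and inside $\Gamma$, let $L\psi$ be the unique element of $\cW$ that agrees with $\psi$ at all the points $x_{j,k}$. Put $\Theta=W_j\sqrt{S_j'}\prod_k(S_j-S_j(x_{j,k}))$ on $N_j$. Lagrange's formula in the variable $S_j$ reads
\[
L\psi(y)=\frac{\Theta(y)}{2\pi i}\oint_{\Gamma_j}\frac{\psi(x)}{\Theta(x)}\,\frac{S_j'(x)\,dx}{S_j(y)-S_j(x)}\qquad(y\in\Gamma_j').
\]
For $x\in\Gamma_j\cup\Gamma_j'$ we have
\[
\log\Big|\frac{\Theta(x)}{E(x)}\Big|=\frac12\log|S_j'(x)|+\int\log|S_j(x)-S_j(T_j(t))|\,d\xi_j(t)=O(1+\|\xi\|).
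\]
So $\psi/E\mapsto L\psi/E$ is an integral operator from $\Gamma$ to $\Gamma'$, with a kernel $m_2$ bounded by $Ce^{C\|\xi\|}$.

Embed $\cW$ in $L^2(\Gamma')$ by $f\mapsto f/E$. Since $Lf=f$ on $\cW$, formula \eqref{Pi2} shows that $L\kappa^{-1}\Pi-1$ is the restriction of $m_2m_1$ to this invariant subspace. Both factors are Hilbert--Schmidt, so its trace norm is at most $Ce^{C\|\xi\|}/n$. The inequality $|\det(1+B)-1|\le e^{\|B\|_1}-1$ gives
\begin{equation}\label{det1}
\det\nolimits_{\cW}(L\kappa^{-1}\Pi)=1+O(e^{C\|\xi\|}/n).
\end{equation}

\emph{Step 3: determinants.} Let $f_1,\dots,f_n$ be the basis of $\cW$ given by monomials $P_j$. The functions $L\kappa^{-1}\Pi f_i$ and $\kappa^{-1}\Pi f_i$ agree at the points $x_{j,k}$. Therefore
\[
\det\big(\Pi f_i(x_{j,k})\big)=\det\nolimits_{\cW}(L\kappa^{-1}\Pi)\,\det\big(f_i(x_{j,k})\big)\prod_{j,k}\kappa(x_{j,k}).
\]
The middle factor is the product over $j$ in \eqref{hciz}. Since $\log(\pm\kappa\circ T_j)$ is holomorphic and $O(1/n)$ on $\cE_r$, the last factor is a nonzero constant times $1+O(\|\xi\|/n)$. Since $\Pi f_i\in\cV$, the left side is a constant multiple of $\det(F_i(x_{j,k}))$. This constant is nonzero: when the $s_{j,k}$ are the quantiles of $\sigma$ we have $\|\xi\|\le C$, and the right side does not vanish by \eqref{det1}. This proves \eqref{hciz}.

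\emph{Step 4: one eigenvalue in each $D_j$.} Now $X$ and $Y_j$ each have a single simple pole in $D_j$, at $b_j$, with real residue. Both are real on $\partial D_j$. Hence $S_j$ is affine, and $\eta$ and $E$ continue from $N_j\setminus I_j$ to functions $\eta_j$ and $E_j$ on $\C\setminus I_j$. The function $W_j'/W_j$ is entire and tends to $nb_j$, so $W_j$ is a multiple of $e^{nb_jx}$.

Thus, for $f\in\cW$, the restriction $f|_{N_j}$ extends to an entire function $f^{(j)}\in\cV$. We redefine $\Pi f=\sum_jf^{(j)}$ and $\kappa=1$. The quotient $f^{(j)}/E_j$ vanishes at infinity. By Cauchy's formula, \eqref{Pi2} holds with
\[
m_1(x,y)=\frac{E_j(x)}{2\pi i\,E_i(x)\,(x-y)}\qquad(x\in\Gamma_i,\ y\in\Gamma_j',\ i\ne j),
\]
and with $m_1=0$ for $i=j$.

Let $x\in I_i$ with $i>j$, and let $u$ be the right endpoint of $D_j\cap\R$. Then $b_j<\eta_j(x)<u$, and $X<x$ on $(\eta_j(x),u]$. Together with (a) in the proof of Lemma \ref{saddle}, this gives
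\[
\re\phi_x(\eta_j(x))>\re\phi_x(u)>\re\phi_x(\omega(x)).
\]
These inequalities also hold for $\nu^\infty$, and the case $i<j$ is symmetric. By continuity, $|E_j/E_i|\le e^{-cn}$ on $\Gamma_i$ if $r$ is close to $1$. Steps 2 and 3 now give the error $O(e^{C\|\xi\|-cn})$, and the claim follows after decreasing $c$.
\end{proof}

\subsection{Second Transformation}\label{second}
We pass to the variables $s_{j,k}$.

\begin{proposition}\label{prop2}
There is $Z_n>0$ such that $p_n/p_n^0$ equals $Z_n^{-1}e^{\frac12\langle\xi,\Lambda\xi\rangle}$ times an error factor as in Proposition \ref{prop1}, in the same ranges. Moreover $1-\Lambda\ge c$ and $1-\Lambda^\infty\ge c$.
\end{proposition}

\begin{proof}
Insert \eqref{hciz} in \eqref{jpdf}, multiply by the Jacobian $\prod T_j'(s_{j,k})$, and divide by $p_n^0$. The Vandermonde factors give the exponential of the sum of the $\Lambda_{ij}$ over unordered pairs of distinct points. The factors $T_j'\sqrt{S_j'\circ T_j}$ supply the diagonal terms $e^{\Lambda_{jj}(s,s)/2}$. Writing $\sum_k\delta_{s_{j,k}}=\xi_j+n_j\sigma$, we find that the main term is a constant times
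\[
\exp\Big(\frac12\langle\xi,\Lambda\xi\rangle+\sum_j\int V_j\,d\xi_j\Big),
\]
where
\[
V_j(s)=\sum_in_i\int\Lambda_{ji}(s,t)\,d\sigma(t)+\log|W_j(T_j(s))|-\frac n2T_j(s)^2+\frac{n_j}2s^2 .
\]
For $s\in(-2,2)$ and $x=T_j(s)$, the definitions give
\[
V_j(s)=\Big[n\int\log|x-y|\,\rho(y)\,dy+\log|E(x)|-\frac n2x^2\Big]+n_j\Big[\frac{s^2}2-2\int\log|s-t|\,d\sigma(t)\Big].
\]
The second bracket is constant. The first has $x$-derivative $n(x-\re\omega)+n\re\omega-nx=0$. So $V_j$ is constant on $(-2,2)$, and by analyticity on $[-2-\delta,2+\delta]$. Since $\xi_j$ has total mass zero, $\int V_j\,d\xi_j=0$.

It remains to show that the compact operator $\Lambda^\infty$ has no eigenvalue $\ge1$. An eigenvector $v$ for such an eigenvalue decays exponentially, by \eqref{decay}. So there are signed measures $\mu_j$ on $[-2,2]$, of mass zero and with bounded density relative to the arcsine law, such that $\int e_m\,d\mu_j=v_{j,m}$. Put $\mathcal I(\mu)=-\iint\log|x-y|\,d\mu\,d\mu$. Since $-2\log|s-t|=\sum_me_m(s)e_m(t)$,
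\[
\langle v,(1-\Lambda^\infty)v\rangle=\mathcal I\Big(\sum_j(T_j^\infty)_*\mu_j\Big)+\sum_j\mathcal I\big((S_j^\infty\circ T_j^\infty)_*\mu_j\big).
\]
The logarithmic energy of a nonzero measure of mass zero is positive, which is a contradiction.
\end{proof}

\subsection{Third Transformation}\label{third}
We now remove the quadratic form by moving each point a distance of order $1/n$. Let $B$ be either of the matrices $B_\pm=(1-\Lambda)^{\pm1/2}-1$. Both $B$ and $B(1+B)^{-1}$ have the form $\alpha\Lambda+\Lambda B'\Lambda$, with $\alpha$ constant and $\|B'\|\le C$. So their entries satisfy the first bound in \eqref{decay}.

Let $U_m$ be the orthonormal polynomials of $\sigma$, with $U_{-1}=0$. Write $\partial h(s,t)=\frac{h(s)-h(t)}{s-t}$. We use the Chebyshev identities
\begin{equation}\label{cheb}
\begin{gathered}
e_m'=\sqrt m\,U_{m-1},\qquad sU_{m-1}-2U_{m-2}=\sqrt m\,e_m,\\
\partial U_{m-1}(s,t)=\sum_{k=0}^{m-2}U_k(s)U_{m-2-k}(t).
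\end{gathered}
\end{equation}
Let $\cG$ be the set of $s\in\cX$ with all $|s_{j,k}|\le2+\delta/2$ and $\|\xi\|\le c_0\log n$, where $c_0$ is small. On $\cG$ define $s'=\mathcal T_B(s)$ by
\begin{equation}\label{hdef}
v=B\xi,\qquad h_j=\sum_{m\ge1}\frac{v_{j,m}}{\sqrt m}\,U_{m-1},\qquad s'_{j,k}=s_{j,k}+\frac{h_j(s_{j,k})}{n_j}.
\end{equation}
The functions $h_j$ are linear in $\xi$, and $\|h\|:=\max_j\sup_{\cE_{r^3}}|h_j|\le C\|\xi\|$. So $s'\in\cX$, and its fluctuation field $\xi'$ satisfies $\|\xi'\|\le C\|\xi\|$ by \eqref{lip}.

\begin{proposition}\label{prop3}
The map $\mathcal T_B$ is injective on $\cG$. There
\begin{equation}\label{xi'}
\xi'_{j,m}=\xi_{j,m}+v_{j,m}+O(r^{2m}\|\xi\|^2/n),
\end{equation}
and its Jacobian determinant $\mathcal J_B$ satisfies
\begin{equation}\label{jac}
\frac{p_n^0(s')\mathcal J_B(s)}{p_n^0(s)}=\det(1+B)\exp\Big(-\langle v,\xi\rangle-\frac12\langle v,v\rangle+O\Big(\frac{1+\|\xi\|^3}n\Big)\Big).
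\end{equation}
\end{proposition}

\begin{proof}
When working in one band we write $N=n_j$ and $h=h_j$. By \eqref{cheb}, $\int e_m'h\,d\sigma=v_{j,m}$. So the error in \eqref{xi'} is exactly
\begin{multline*}
\int\big[e_m(t+h(t)/N)-e_m(t)\big]\,d\xi_j(t)\\
+N\int\big[e_m(t+h(t)/N)-e_m(t)-e_m'(t)h(t)/N\big]\,d\sigma(t).
\end{multline*}
Since $|e_m|\le2r^{2m}$ on $\cE_{r^2}$, Cauchy's estimates give \eqref{xi'}. They also show that this error is a Lipschitz function of $\xi$ on $\cG$, with constant $Cr^{2m}n^{-1}\log n$.

\emph{Injectivity.} Suppose that $\mathcal T_B(s)=\mathcal T_B(\tilde s)$. Then $|s_{j,k}-\tilde s_{j,k}|\le C\|h-\tilde h\|/n$, so $\|\xi-\tilde\xi\|\le C\|h-\tilde h\|$ by \eqref{lip}. The Lipschitz bound gives
\[
\big|\big((1+B)(\xi-\tilde\xi)\big)_{j,m}\big|\le Cr^{2m}\,\frac{\log n}n\,\|h-\tilde h\|.
\]
Applying $B(1+B)^{-1}$, we obtain $|v_{j,m}-\tilde v_{j,m}|\le Cr^{-4m}n^{-1}\log n\,\|h-\tilde h\|$. Hence $\|h-\tilde h\|\le Cn^{-1}\log n\,\|h-\tilde h\|$. So $h=\tilde h$, and then $s=\tilde s$.

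\emph{The Jacobian.} The Jacobian matrix is the diagonal matrix with entries $1+h_j'(s_{j,k})/n_j$, plus the matrix with entries
\[
\frac1{n_j}\sum_{m,m'}\frac{U_{m-1}(s_{j,k})}{\sqrt m}\,B_{jm,im'}\,e_{m'}'(s_{i,l}).
\]
By Sylvester's determinant identity,
\[
\mathcal J_B=\det(1+B\mathsf G)\prod_{j,k}\big(1+h_j'(s_{j,k})/n_j\big),
\]
where $\mathsf G$ is block diagonal and
\[
\mathsf G_{jm',jm}=\frac1N\sum_k\frac{e_{m'}'(s_{j,k})\,U_{m-1}(s_{j,k})}{\sqrt m\,(1+h'(s_{j,k})/N)}=\delta_{mm'}+O\big(r^{2(m+m')}\|\xi\|/n\big).
\]
Conjugate by $\operatorname{diag}(r^{3m})$. The absolute values of the entries of $B$ then have a bounded sum, and those of $B(\mathsf G-1)$ have sum $O(\|\xi\|/n)$. Since $\det(1+B)\ge c$, we get $\det(1+B\mathsf G)=\det(1+B)(1+O(\|\xi\|/n))$.

\emph{The GUE density.} Combine the diagonal factors of $\mathcal J_B$ with $p_n^0(s')/p_n^0(s)$. Band $j$ contributes the exponential of
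\[
\sum_{k,l}\log\Big(1+\frac{\partial h(s_{j,k},s_{j,l})}N\Big)-\sum_k\Big(s_{j,k}h(s_{j,k})+\frac{h(s_{j,k})^2}{2N}\Big).
\]
Expand the logarithm to second order and substitute $\sum_k\delta_{s_{j,k}}=N\sigma+\xi_j$. Up to $O(\|\xi\|^3/n)$, the result is
\begin{multline*}
N\Big[\iint\partial h\,d\sigma\,d\sigma-\int th(t)\,d\sigma(t)\Big]
+\int\Big[2\int\partial h(t,u)\,d\sigma(u)-th(t)\Big]d\xi_j(t)\\
-\frac12\Big[\iint(\partial h)^2\,d\sigma\,d\sigma+\int h^2\,d\sigma\Big].
\end{multline*}
By \eqref{cheb}, the three terms equal $0$, $-\sum_mv_{j,m}\xi_{j,m}$ and $-\frac12\sum_mv_{j,m}^2$. This proves \eqref{jac}.
\end{proof}

\section{Proofs of the Results}

We first show that the configurations treated above are typical. The estimate of the mean below is a standard argument; see \cite{HT,CDFF}.

\begin{lemma}\label{conc}
Under both laws and for $0\le t\le\sqrt n$, the following holds with probability at least $1-Ce^{-ct^2}$: all $s_{j,k}$ lie in $[-2-\delta/2,2+\delta/2]$, and $\|\xi\|\le t$.
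\end{lemma}

\begin{proof}
A GUE matrix is the case $A=0$, so it suffices to treat $M$. Let $0<y=\im z\le1$. Put $G=(z-M)^{-1}$, $g=\frac1n\Tr G$ and $w=z-\E g$, so that $\im w\ge y$. Gaussian integration by parts gives
\[
(w-A)\,\E G=1+\E[(g-\E g)G].
\]
Multiply by $(w-A)^{-1}$ and take the normalized trace. The Poincar\'e inequality $\operatorname{Var}F\le\frac1n\E\|\nabla F\|_{HS}^2$ bounds the resulting covariance, and we get $X(w)=z-\eps$ with $|\eps|\le Cn^{-2}y^{-5}$.

If $|\eps|\le y/2$, then $w=\omega(z-\eps)$ by \eqref{ImX}, so $|w-\omega(z)|\le C|\eps|y^{-2}$. If $|\eps|>y/2$, the same bound follows from $|w-\omega(z)|\le2/y$. Hence $\E g$ differs from the Stieltjes transform of $\rho$ by at most $Cn^{-2}y^{-7}$. The Helffer--Sj\"ostrand formula now gives
\begin{equation}\label{mean}
\Big|\E\Tr f(M)-n\int f\rho\Big|\le\frac Cn\|f\|_{C^9}
\end{equation}
for smooth $f$ supported in a fixed compact set.

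Let $0\le\theta_j\le1$ be smooth cutoffs, equal to $1$ near $I_j^\infty$ and supported in small neighbourhoods of $I_j^\infty$. Apply \eqref{mean} to $\sum_j\theta_j$. It shows that the expected number of eigenvalues outside any fixed neighbourhood of the limiting bands tends to $0$. Consequently $\operatorname{Var}\Tr\theta_j(M)\le\frac1n\E\Tr\theta_j'(M)^2\to0$, while $\E\Tr\theta_j(M)=n_j+o(1)$. So, with probability tending to $1$, all $\lambda_{j,k}$ lie in $T_j([-2-\delta/4,2+\delta/4])$.

On this event, Cauchy's formula bounds $\|\xi\|$ by
\[
C\sum_j\oint\Big|\int\frac{d\xi_j(t)}{u-t}\Big|\,|du|,
\]
where the contour lies in $\cE_r$ and surrounds $[-2-\delta,2+\delta]$. After a smooth cutoff, each inner integral has bounded second moment, by \eqref{mean} and the Poincar\'e inequality. Hence there is a set $\mathcal B$ of matrices, of probability at least $1/2$, on which all $|s_{j,k}|\le2+\delta/4$ and $\|\xi\|\le C$.

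By Gaussian isoperimetry, $M$ is within Hilbert--Schmidt distance $u/\sqrt n$ of $\mathcal B$ with probability at least $1-e^{-u^2/2}$. By the Hoffman--Wielandt inequality, its ordered eigenvalues are then within $u/\sqrt n$ in $\ell^2$, and so within $u$ in $\ell^1$, of those of a matrix in $\mathcal B$. For $u\le c\sqrt n$ this gives $|s_{j,k}|\le2+\delta/2$ and, by \eqref{lip}, $\|\xi\|\le C(1+u)$. The lemma follows after adjusting the constants.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Put $k_n=Z_n^{-1}\det(1-\Lambda)^{-1/2}$, with $Z_n$ from Proposition \ref{prop2}.

For $B=B_-$ we have $(1+B)(1-\Lambda)(1+B)=1$, and therefore
\[
\tfrac12\langle\xi+v,\Lambda(\xi+v)\rangle-\langle v,\xi\rangle-\tfrac12\langle v,v\rangle=0 .
\]
All sums converge absolutely by \eqref{decay}. If $c_0$ is small, Proposition \ref{prop2} applies at $\mathcal T_{B_-}(s)$ for $s\in\cG$. Together with \eqref{xi'} and \eqref{jac} it gives
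\begin{equation}\label{forward}
p_n(\mathcal T_{B_-}s)\,\mathcal J_{B_-}(s)=k_n\,p_n^0(s)\big(1+O(e^{C\|\xi\|}/n)\big)\qquad(s\in\cG).
\end{equation}
For $B=B_+$ we have $-\langle v,\xi\rangle-\frac12\langle v,v\rangle=\frac12\langle\xi,\Lambda\xi\rangle$. So \eqref{jac} and Proposition \ref{prop2} give
\begin{equation}\label{backward}
p^0_n(\mathcal T_{B_+}s)\,\mathcal J_{B_+}(s)=k_n^{-1}p_n(s)\big(1+O(e^{C\|\xi\|}/n)\big)\qquad(s\in\cG).
\end{equation}

By Lemma \ref{conc}, under both laws $\cG$ has probability $1-O(1/n)$ and $1_{\cG}e^{C\|\xi\|}$ has bounded mean. Integrate \eqref{forward} and \eqref{backward} over $\cG$. Both maps are injective, so both left sides have integral at most $1$. Hence $k_n\le1+C/n$ and $k_n^{-1}\le1+C/n$, that is, $k_n=1+O(1/n)$.

With Proposition \ref{prop2} and Lemma \ref{conc}, this proves the estimates in Theorem \ref{thm2}. Mutual contiguity follows, because $\|\xi\|$ is tight under both laws and $\log(p_n/p_n^0)$ is bounded where $\|\xi\|$ is bounded.

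Now \eqref{forward} shows that, for every Borel set $\mathcal A\subset\cX$,
\[
\int_{\mathcal A}p_n\ \ge\ \int_{\cG\cap\mathcal T_{B_-}^{-1}\mathcal A}p_n^0-\frac Cn .
\]
So the law of $(T_j^{-1}(\lambda_{j,k}))$ is within $C/n$ in total variation of the image of the GUE law under $\mathcal T_{B_-}$. A maximal coupling gives \eqref{coupling}, with $h_j$ defined by \eqref{hdef} for $B=B_-$ on $\cG$, and $h_j=0$ off $\cG$. The tail bound for $h_j$ follows from $\|h\|\le C\|\xi\|$ and Lemma \ref{conc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\E^0$ denote expectation for the independent GUE matrices, and put $l_n=1_{\cX}\,p_n/p_n^0$. Let $\Psi$ be a function with $|\Psi|\le1$ that depends only on those $s_{j,k}$ which lie in $\Omega_{n,j}=T_j^{-1}(\Omega_n)\cap[-2-\delta,2+\delta]$. We must show that $\E^0[\Psi l_n]-\E^0\Psi\to0$, uniformly in $\Psi$.

Under $\E^0$ the $\xi_{j,m}$ converge jointly, with all moments, to independent standard normal variables $g_{j,m}$ \cite{J1}. By Theorem \ref{thm2} and \eqref{decay}, $l_n$ converges in law, jointly with them, to
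\[
l=\det(1-\Lambda^\infty)^{1/2}e^{\frac12\langle g,\Lambda^\infty g\rangle}.
\]
Since $\E^0l_n\to1=\E l$, the $l_n$ are uniformly integrable. Given $\eps>0$, choose a polynomial $P$ in finitely many variables with $\E|l-P(g)|<\eps$. Then $\E^0|l_n-P(\xi)|<\eps$ for large $n$. So it suffices to prove that $\operatorname{Cov}^0(\Psi,P(\xi))\to0$, uniformly in $\Psi$.

For band $j$, let $\psi_0,\psi_1,\dots$ be the Hermite functions for the weight $e^{-n_js^2/2}$, orthonormal in $L^2(\R)$. The unordered GUE eigenvalues have density $\Phi_0^2$, where $\Phi_0$ is the product over $j$ of the normalized Slater determinants $\psi_0\wedge\dots\wedge\psi_{n_j-1}$. The function $P(\xi)$ is a polynomial in $s$ of fixed degree $d$, symmetric within each band. Hence
\[
P(\xi)\Phi_0=\sum_\alpha c_\alpha\Phi_\alpha,
\]
where the $\Phi_\alpha$ are orthonormal products of Slater determinants, indexed by $q$-tuples of partitions of total size at most $d$. The number of terms is bounded, $\sum c_\alpha^2=\E^0P(\xi)^2\le C$, and the coefficient of $\Phi_0$ is $\E^0P(\xi)$. It remains to show that $\langle\Phi_0,\Psi\Phi_\alpha\rangle\to0$ for $\alpha\neq0$.

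For some band $j$ we can write $\Phi_\alpha=\psi_k\wedge\Phi'$, with $k\ge n_j$ and $\|\Phi'\|=1$. Split $\psi_k=\psi^{\rm in}+\psi^{\rm out}$, where $\psi^{\rm in}=1_{\Omega_{n,j}}\psi_k$. Adding a point outside $\Omega_{n,j}$ to band $j$ does not change $\Psi$. So $\Psi\,(\psi^{\rm out}\wedge\Phi')=\psi^{\rm out}\wedge(\Psi\Phi')$. Also $\langle\Phi_0,\psi_k\wedge\Psi\Phi'\rangle=0$, because $k\ge n_j$. Therefore
\[
|\langle\Phi_0,\Psi\Phi_\alpha\rangle|=\big|\langle\Phi_0,\ \Psi\,(\psi^{\rm in}\wedge\Phi')-\psi^{\rm in}\wedge\Psi\Phi'\rangle\big|\le2\|\psi^{\rm in}\|_2,
\]
where we used $\|\psi\wedge\Phi\|\le\|\psi\|\,\|\Phi\|$. The classical bound $\psi_k(s)^2\le C|s^2-(4k+2)/n_j|^{-1/2}$ (see \cite{BC}) gives $\|\psi^{\rm in}\|_2^2\le C|\Omega_{n,j}|^{1/2}\to0$. This proves the first assertion.

For the local limits, take $\Omega_n$ to be an interval of length $n^{-1/2}$ centred at the point in question. They then follow from the sine and Airy limits of the GUE, Lemma \ref{geom}, and the identity $n\rho(T_j(s))T_j'(s)=n_j\sqrt{4-s^2}/(2\pi)$.
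\end{proof}

The same proof gives $\E^0|l_n-1|\to\E|l-1|$. This is positive whenever $\Lambda^\infty\ne0$, for instance when $q\ge2$. In that case the correction $h_j$ cannot be omitted from Theorem \ref{thm1}.

\end{document}
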